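# On the Matrices for Which the Pshenichnyi Method Converges Linearly on Composite Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the matrices $A_1,\dots,A_p$ for which strict complementary slackness can be removed from the theorem of Wiest and Polak on minimizing $\max_j g^j(A_jx)$, where the $g^j$ are strongly convex with bounded Hessians. With exact or Armijo line search, the values generated by the Pshenichnyi method converge linearly for all such $g^j$ if and only if the distinct row spaces of dimension at least two, together with the span of those of dimension one, form a direct sum. For every other family of matrices, the worst-case error after $i$ iterations has exact order $i^{-2^d/(2^d-2)}$, where $d\ge2$ is an integer determined by the matrices. For such families in general position, $d=2$. When each function depends on the two endpoint variables of an edge of a graph, $d$ is the length of a longest path. Computing the worst-case rate from the matrices is therefore NP-hard.

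**Key Words.** Composite minimax problems, linearization method, strict complementary slackness, rate of convergence, lower bounds.

## 1. Introduction

The subject of this paper is the composite minimax problem

$$\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)=\max_{1\le j\le p}f^j(x),\qquad f^j(x)=g^j(A_jx), \tag{1}$$

in which the $g^j$ are smooth and strongly convex, while the matrices $A_j$ may have null spaces.

Pshenichnyi (Ref. 1) proved that his linearization method converges linearly near a nondegenerate solution when the step size is small enough. Wiest and Polak (Ref. 2) obtained linear convergence for exact and Armijo line searches. For problems with a suitably positive definite Lagrangian Hessian, they dispensed with strict complementary slackness. Their theorem on problem (1), however, assumes it at every minimizer. They remark that it is needed only when the null spaces of the $A_j$ differ. This leaves two questions: for which matrices is it really needed, and how slow can the method be without it?

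If the maximum in (1) is replaced by a sum, gradient methods converge linearly whatever the matrices are; see Luo and Tseng (Ref. 3), whose analysis rests on Hoffman's bound (Ref. 4). For linearization methods, Drusvyatskiy and Lewis (Ref. 5) derive linear convergence from error bounds, which they relate to quadratic growth. These are conditions on the individual problem.

In degenerate problems, quadratic growth gives way to growth of order $2^k$, where $k$ counts steps of facial reduction (Ref. 6). This was shown by Wang and Pang (Ref. 7) for convex quadratic inequalities and by Sturm (Ref. 8) for matrix inequalities; Ref. 9 is a recent result of the same kind. The resulting sublinear rates for projection methods are studied in Refs. 10 and 11. Our Lemmas 4.1 and 4.2 adapt this technique, and our slow examples contain its familiar pattern of repeated squaring. The work closest in spirit is that of Tanigawa (Ref. 12), who maximizes the singularity degree of a semidefinite completion problem over all data on a fixed graph, and characterizes the graphs of degree one. We know of no corresponding classification for problem (1).

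In this paper, the matrices are fixed and the worst case is taken over the functions $g^j$. In Section 3, we introduce *split* families of matrices and prove linear convergence for them, with a ratio that does not involve the multipliers. They include all families with equal null spaces, and also all families of rank one matrices.

In Section 4, we show that the theorem of Wiest and Polak extends no further. We associate with each family an integer, its *depth*, which equals one exactly for split families. For every other family we prove matching upper and lower bounds on the rate in terms of the depth. The lower bound is attained on a single quadratic problem built on the given matrices, from an open set of starting points. It holds for the exact line search, whose steps may exceed one, as well as for the Armijo rule. In Section 5, we evaluate the depth for matrices in general position and for matrices which select subsets of the variables.

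## 2. The Pshenichnyi Algorithm

The following assumption is in force throughout.

**Hypothesis 2.1.** The matrices in the family $\mathcal A=(A_1,\dots,A_p)$ are nonzero. The functions $g^j$ are twice continuously differentiable, and $lI\preceq\nabla^2g^j\preceq LI$ everywhere, for some $0<l\le L$.

Norms are Euclidean, and $P_W$ is the orthogonal projection onto a subspace $W$. We set

$$M=L\max_j\|A_j\|^2,\qquad R_j=\operatorname{Range}(A_j^T),\qquad V(J)=\sum_{j\in J}R_j .$$

The function $\psi$ is coercive on $\sum_jR_j$ and invariant under translations orthogonal to this subspace. It therefore attains its minimum $\hat\psi$ on a nonempty closed convex set $\hat G$. We write $\varepsilon(x)=\psi(x)-\hat\psi$.

**Algorithm 2.1** (Ref. 2).

*Data:* $x_0\in\mathbb R^n$, $\gamma>0$, $i=0$.

*Step 1:* With $x=x_i$, find the solution $h=h(x)$ of

$$\theta(x)=\min_h\max_j\{f^j(x)+\langle\nabla f^j(x),h\rangle+\tfrac\gamma2\|h\|^2\}-\psi(x). \tag{2}$$

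*Step 2:* Choose $\lambda$ by one of the following rules, using the same rule at each iteration.

- *Exact rule:* $\lambda$ is any minimizer of $\psi(x+\lambda h)$.
- *Armijo rule,* with fixed $\alpha,\beta\in(0,1)$: $\lambda$ is the largest of $1,\beta,\beta^2,\dots$ such that $\psi(x+\lambda h)-\psi(x)\le\alpha\lambda\theta(x)$.

*Step 3:* Put $x_{i+1}=x+\lambda h$, increase $i$ by one, and return to Step 1.

For the exact rule we adopt the convention $\alpha=\beta=1$. The successor of $x$ is denoted by $x^+$.

Let $\mu$ be a multiplier vector for (2); it lies in the unit simplex. Define

$$v=\sum_j\mu^j\nabla f^j(x),\qquad e=\psi(x)-\sum_j\mu^jf^j(x)\ge0,\qquad \Delta=e+\|v\|^2/\gamma .$$

The optimality conditions for (2) give $h=-v/\gamma$, $\theta(x)\le-\Delta/2$, and

$$f^j(x)+\langle\nabla f^j(x),h\rangle\le\psi(x)-\Delta,\quad\text{with equality if }\mu^j>0. \tag{3}$$

In particular, the iterates remain in a level set of $\psi$ within $x_0+\sum_jR_j$, and so are bounded.

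The first lemma is the usual descent estimate (compare Refs. 2 and 5).

**Lemma 2.1.** With $\kappa=\alpha\beta\min\{1,\gamma/M\}$,

$$\varepsilon(x^+)\le\varepsilon(x)+\kappa\min_{0\le s\le1}\{-s\,\varepsilon(x)+\tfrac\gamma2s^2\operatorname{dist}(x,\hat G)^2\}.$$

*Proof.* For $0\le\lambda\le\min\{1,\gamma/M\}$, the upper Hessian bound gives $\psi(x+\lambda h)-\psi(x)\le\lambda\theta(x)$. Hence $\psi(x^+)-\psi(x)\le\kappa\theta(x)$ under either rule. To bound $\theta(x)$, insert $h=s(y-x)$ in (2), where $y$ is the point of $\hat G$ nearest to $x$, and use convexity. ∎

The second lemma will control long steps.

**Lemma 2.2.** Suppose that every $g^j$ is quadratic with identity Hessian, and that $x\notin\hat G$. Then:

(a) $\psi(x)-\psi(x^+)\ge\frac\alpha2\min\{\lambda,2\}\Delta$;

(b) if $\lambda>1$, then $\lambda\|h\|^2\le C_0\Delta$, where $C_0$ depends only on $\mathcal A$.

*Proof.* (a) For the Armijo rule, use $\theta(x)\le-\Delta/2$. For the exact rule we have $\lambda>0$. Some convex combination $\varphi$ of the functions $s\mapsto f^j(x+sh)$ which are maximal at $\lambda$ satisfies $\varphi'(\lambda)=0$. Since $\varphi$ is a convex quadratic, $\varphi'(0)\le0$ and

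$$\psi(x^+)=\varphi(0)+\tfrac\lambda2\varphi'(0)\le\varphi(0)+\min\{\tfrac\lambda2,1\}\varphi'(0).$$

Now use $\varphi(0)\le\psi(x)$ and, from (3), $\varphi(0)+\varphi'(0)\le\psi(x)-\Delta$.

(b) Let $J$ be the support of $\mu$. Then $h\in V(J)$, and $\max_{j\in J}\|A_j\cdot\|$ is a norm on $V(J)$. As there are finitely many sets $J$, some $j\in J$ has $\|A_jh\|^2\ge c\|h\|^2$, with $c>0$ depending only on $\mathcal A$. By (3) and $\lambda>1$,

$$\psi(x)\ge f^j(x^+)=(1-\lambda)f^j(x)+\lambda(\psi(x)-\Delta)+\tfrac12\lambda^2\|A_jh\|^2\ge\psi(x)-\lambda\Delta+\tfrac c2\lambda^2\|h\|^2 .\qquad∎$$

## 3. Linear Convergence on Split Families

Under strict complementary slackness, Theorem 5.1 of Ref. 2 bounds the convergence ratio by one minus a multiple of the least positive eigenvalue of $\sum_j\hat\mu^jA_j^TA_j$, where $\hat\mu$ is the optimal multiplier vector. This bound can approach one as a multiplier approaches zero. We now describe families for which the multipliers play no role.

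**Definition 3.1.** Let $W_0$ be the sum of the one-dimensional spaces $R_j$, and let $W_1,\dots,W_k$ be the distinct spaces $R_j$ of dimension at least two. The family $\mathcal A$ is *split* if the sum $W_0+W_1+\dots+W_k$ is direct.

For rational matrices this can be tested in polynomial time by computing ranks. Call an index set $B$ *independent* if the sum $\sum_{j\in B}R_j$ is direct, and define the Hoffman-type constant

$$H=\max\{\|u\| : B\text{ independent},\ u\in V(B),\ \|A_ju\|\le1\text{ for all }j\in B\}. \tag{4}$$

Put $m=l/H^2$.

**Lemma 3.1.** If $\mathcal A$ is split, then $\varepsilon(x)\ge\frac m2\operatorname{dist}(x,\hat G)^2$ for all $x$.

*Proof.* For each distinct row space $R$, let

$$D_R=\{x: f^j(x)\le\hat\psi\text{ whenever }R_j=R\}.$$

This closed convex set is invariant under translations in $R^\perp$, and it is polyhedral if $\dim R=1$. Also $\hat G=\bigcap_RD_R$. Let $y$ be the projection of $x\notin\hat G$ onto $\hat G$, so that $u=x-y$ is normal to $\hat G$ at $y$.

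Because $\mathcal A$ is split, the map $(P_{W_0},\dots,P_{W_k})$ takes $\mathbb R^n$ onto $W_0\times\dots\times W_k$. The set $\hat G$ is the inverse image of a product of convex sets, of which the first is the polyhedron defined by the one-dimensional spaces. The normal cone to $\hat G$ is therefore the sum of the normal cones to the $D_R$. Applying Carathéodory's theorem to the terms in $W_0$, we obtain

$$u=\sum_{R\in\mathcal R}n_R ,$$

where $n_R\in R$ is normal to $D_R$ at $y$, and the spaces in $\mathcal R$ form a direct sum.

Suppose that $\langle n_R,u\rangle>0$. Then $y+tu\notin D_R$ for $t>0$. Hence there is an index $j$ with $R_j=R$ such that, for arbitrarily small $t>0$,

$$\hat\psi<f^j(y+tu)\le\hat\psi+t\,\varepsilon(x)-\tfrac l2t(1-t)\|A_ju\|^2 .$$

It follows that $\|A_ju\|^2\le2\varepsilon(x)/l$. Select this index for $R$. If $\langle n_R,u\rangle\le0$, select any $j$ with $R_j=R$.

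The selected indices form an independent set $B$. Thus there is $u'\in V(B)$ with $P_Ru'=P_Ru$ when $\langle n_R,u\rangle>0$, and $P_Ru'=0$ for the other $R\in\mathcal R$. By (4),

$$\|u\|^2=\sum_R\langle n_R,u\rangle\le\sum_R\langle n_R,u'\rangle=\langle u,u'\rangle\le\|u\|\,H\sqrt{2\varepsilon(x)/l}.\qquad∎$$

**Theorem 3.1.** Suppose that $\mathcal A$ is split.

(a) Under Hypothesis 2.1, every sequence generated by Algorithm 2.1 satisfies

$$\varepsilon(x_{i+1})\le\Big[1-\kappa\min\Big\{\frac12,\frac m{4\gamma}\Big\}\Big]\varepsilon(x_i),\qquad i\ge0 .$$

For $m\le\gamma\le M$, the factor is $1-\alpha\beta m/(4M)$.

(b) The constant $m$ in Lemma 3.1 cannot be increased. If $\gamma>m$, there are quadratics $g^j$ with Hessian $lI$, and a point $x_0\notin\hat G$, for which the Armijo rule gives $\varepsilon(x_{i+1})\ge(1-m/\gamma)^2\varepsilon(x_i)$ for all $i$.

*Proof.* (a) Combine Lemmas 2.1 and 3.1, taking $s=\min\{1,m/(2\gamma)\}$.

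(b) Let $B$ and $u$ attain (4). For this $B$, the feasible set is linearly isomorphic to a product of balls, and $u$ is an extreme point of it. Hence $\|A_ju\|=1$ for every $j\in B$. The optimality conditions give $u=\sum_{j\in B}\nu_jA_j^TA_ju$ with $\nu_j\ge0$, and taking the inner product with $u$ gives $\sum\nu_j=H^2$.

Let $f^j(x)=\frac l2\|A_jx\|^2$ for $j\in B$, and $f^j(x)=\frac l2\|A_jx\|^2-1$ otherwise. At a small multiple $x$ of $u$, equality holds in Lemma 3.1. Moreover, $h=-(m/\gamma)x$ satisfies the optimality conditions for (2) with $\mu=\nu/H^2$. Thus $x^+=(1-\lambda m/\gamma)x$ with $\lambda\le1$, and the argument repeats. ∎

## 4. Sublinear Convergence on All Other Families

Given disjoint nonempty index sets $J_1,\dots,J_k$, and vectors $a_j\in R_j$ for $j$ in their union, we write

$$V_0=\{0\},\qquad V_s=V(J_1\cup\dots\cup J_s),\qquad F_s=V_{s-1}+\operatorname{span}\{a_j:j\in J_s\}.$$

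Thus $V_{s-1}\subset F_s\subset V_s$.

**Definition 4.1.** These sets and vectors form a *chain of length $k$* if

(i) $\sum_{j\in J_s}a_j\in V_{s-1}$ for $s=1,\dots,k$;

(ii) for each $s<k$ there is $z_s\perp F_s$ with $\langle a_j,z_s\rangle<0$ for all $j\in J_{s+1}\cup\dots\cup J_k$;

(iii) there is $z_k\perp F_k$ which is not orthogonal to $V_k$.

The *depth* $d(\mathcal A)$ is the greatest length of a chain.

The depth depends only on the row spaces. It is at least one, since a single index with $a_j=0$ forms a chain. In what follows, the $a_j$ will be positive multiples of gradients at a minimizer.

**Lemma 4.1.** Let $\hat x\in\hat G$. Suppose that $f^j(\hat x)=\hat\psi$ and $a_j=\nu_j\nabla f^j(\hat x)$, with $\nu_j>0$, for $j\in J_1\cup\dots\cup J_k$, and that condition (i) holds. For each $\bar\varepsilon>0$ there is $C$ with the following property. If $0\le\varepsilon\le\bar\varepsilon$ and $f^j(x)\le\hat\psi+\varepsilon$ for these $j$, then

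$$\|P_{V_s}(x-\hat x)\|\le C\varepsilon^{2^{-s}},\qquad\|P_{F_s}(x-\hat x)\|\le C\varepsilon^{2^{1-s}},\qquad s=1,\dots,k. \tag{5}$$

*Proof.* The proof is given in Section 7. ∎

**Lemma 4.2.** Let $q=2^{d(\mathcal A)}$. On each bounded set, $\operatorname{dist}(x,\hat G)\le C\varepsilon(x)^{1/q}$ for some $C$.

*Proof.* The proof is given in Section 7. ∎

**Theorem 4.1.** Suppose that $d=d(\mathcal A)\ge2$, and let $q=2^d$. Fix $\gamma>0$ and either step size rule.

(a) For all $g^j$ satisfying Hypothesis 2.1 and every $x_0$, we have $\varepsilon(x_i)=O(i^{-q/(q-2)})$.

(b) There are quadratics $g^j$, whose Hessians are a common positive multiple of the identity, and a nonempty open set of starting points, such that every resulting sequence satisfies

$$\liminf_{i\to\infty}\ i^{\,q/(q-2)}\,\varepsilon(x_i)>0 .$$

*Proof.* Put $b=1-2/q$, so that $1/b=q/(q-2)$.

(a) The iterates are bounded. In Lemma 2.1, use Lemma 4.2 and take $s$ to be a small constant multiple of $\varepsilon(x_i)^b$. This gives $\varepsilon(x_{i+1})\le\varepsilon(x_i)-c\,\varepsilon(x_i)^{1+b}$ with $c>0$. Unless a minimizer is reached, $\varepsilon(x_i)^{-b}$ therefore increases by at least $bc$ at each iteration.

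(b) Multiplying $\gamma$ and all the $g^j$ by the same positive number does not change the iterates. It therefore suffices to give one problem for which the conclusion holds for all sufficiently small $\gamma$.

*The problem.* Take a chain of length $d$, and let $I=J_1\cup\dots\cup J_d$. Define

$$f^j(x)=\langle a_j,x\rangle+\tfrac12\|A_jx\|^2\quad(j\in I),\qquad f^j(x)=\tfrac12\|A_jx\|^2-1\quad(j\notin I). \tag{6}$$

Since $a_j\in R_j$, these functions have the form required in (1). We have $\psi(0)=0$, and $\sum_{j\in J_1}f^j\ge0$ by (i). Hence $\hat\psi=0$.

We first discard the indices outside $I$ and work in $V_d$, which is then invariant under the algorithm. The discarded indices are restored at the end of the proof. Projecting the $z_s$ onto $V_d$ preserves (ii) and (iii), so we assume that $z_s\in V_d$.

Let $\Pi$ be the projection onto $F_d^\perp$, and put

$$\tau=\tau(x)=\|\Pi x\|,\qquad\varepsilon=\psi(x).$$

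By Lemma 4.1, for $x\in V_d$ with $\varepsilon\le1$,

$$\tau\le\|x\|\le C\varepsilon^{1/q},\qquad\|x-\Pi x\|\le C\varepsilon^{2/q}. \tag{7}$$

Below, $c$, $C$ and $C_1$ denote positive constants depending only on problem (6).

*Points of slow growth.* Let $x(\sigma)=\sum_s\sigma_sz_s$, where $\sigma_d=\sigma$ and $\sigma_{s-1}=D\sigma_s^2$ for a constant $D>0$. For $j\in J_s$, we have $\langle a_j,z_{s'}\rangle=0$ when $s'\ge s$, and $A_jz_{s'}=0$ when $s'>s$. Thus, for $s\ge2$, as $\sigma\downarrow0$,

$$f^j(x(\sigma))=\sigma_s^2\big[D\langle a_j,z_{s-1}\rangle+\tfrac12\|A_jz_s\|^2+o(1)\big].$$

This is negative if $D$ is large. For $j\in J_1$, we have $f^j(x(\sigma))=O(\sigma_1^2)=O(\sigma^q)$. Since $\tau(x(\sigma))=\sigma\|z_d\|+O(\sigma^2)$, there is $K_0$ such that $\psi\le K_0\tau^q$ at $x(\sigma)$ for all small $\sigma>0$.

Consequently, for $K>K_0$ and $\varepsilon_0>0$, the set

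$$\Omega=\{x\in V_d:\ 0<\psi(x)\le\varepsilon_0,\ \psi(x)\le K\tau(x)^q\}$$

has nonempty interior in $V_d$. We shall choose first $K$ large, then $\gamma$ small, and finally $\varepsilon_0$ small, so that $\Omega$ is invariant. By (7), we may assume that $\|x\|\le2\tau$ on $\Omega$.

*The multipliers.* Let $x\in\Omega$, and let $m_s$ be the sum of the $\mu^j$ over $J_s\cup\dots\cup J_d$. For $s<d$, consider $\langle\nabla f^j(x),z_s\rangle$.

- It is zero for $j\in J_1\cup\dots\cup J_{s-1}$.
- Its absolute value is at most $C\varepsilon^{2^{-s}}$ for $j\in J_s$, by (5).
- It is at most $-c$ for the remaining $j$, by (ii), when $\varepsilon_0$ is small.

Taking the inner product of $v$ with $z_s$ gives $m_{s+1}\le C(\|v\|+m_s\varepsilon^{2^{-s}})$. Since $m_1=1$ and $\sum_{s<d}2^{-s}=b$, we obtain $m_d\le C(\|v\|+\varepsilon^b)$.

Only the indices in $J_d$ contribute to $\Pi v$, and $\Pi a_j=0$ for them. Hence $\|\Pi v\|\le Cm_d\|x\|$. With $t=\lambda/\gamma$ we have $x^+=x-tv$, and so

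$$\tau(x^+)\ge(1-\eta)\tau,\qquad\text{where }\ \eta=C_1t(\|v\|+\varepsilon^b). \tag{8}$$

We shall compare $\eta$ with the relative decrease $\delta=1-\psi(x^+)/\varepsilon$, which lies in $[0,1]$. Note that convexity and $f^j(0)=0$ give

$$\varepsilon-e=\sum_j\mu^jf^j(x)\le\langle v,x\rangle\le2\tau\|v\|. \tag{9}$$

*Steps with $\lambda\le1$.* Let $\Gamma=\gamma\Delta=\gamma e+\|v\|^2$. We claim that $\Gamma\ge\varepsilon^2/(16\tau^2)$. If $e\le\varepsilon/2$, this follows from (9). Otherwise $\Gamma\ge\gamma\varepsilon/2$, which suffices because $\varepsilon/\tau^2\le K\tau^{q-2}$ tends to zero with $\varepsilon_0$.

Lemma 2.2(a) gives $t\Gamma\le2\delta\varepsilon/\alpha$. Therefore

$$t\|v\|\le t\sqrt\Gamma\le\frac{8\tau\delta}\alpha,\qquad t\varepsilon^b\le\min\Big\{\frac{\varepsilon^b}\gamma,\ \frac{32\delta}\alpha\Big(\frac{\tau^q}\varepsilon\Big)^{2/q}\Big\}. \tag{10}$$

Fix $K>K_0$ so large that $32C_1(2/K)^{2/q}/\alpha\le1/(4q)$. For small $\varepsilon_0$, (10) yields

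$$\eta\le\frac\delta{4q}+\frac{C_1\varepsilon^b}\gamma,\qquad\text{and}\qquad\eta\le\frac\delta{2q}\ \text{ if }\ \varepsilon\ge\frac K2\tau^q. \tag{11}$$

It also shows that $\eta\le1/(2q)$ for all such steps, when $\varepsilon_0$ is small.

*Steps with $\lambda>1$.* These occur only under the exact rule. By both parts of Lemma 2.2,

$$t\|v\|^2=\gamma\lambda\|h\|^2\le C_0\gamma\Delta\le2C_0\gamma\,\delta\varepsilon. \tag{12}$$

We claim that, for small $\varepsilon_0$,

$$\|v\|\ge c_K\,\varepsilon^{1-1/q}, \tag{13}$$

where $c_K>0$ does not depend on $\gamma$. If $\|v\|\ge\varepsilon/\tau$, this follows from (7). Otherwise $\|v\|\le K\tau^{q-1}$. Since $q\ge4$, a small $\varepsilon_0$ then ensures that $\|h\|\le\tau/2$ and $M\|v\|/(2\gamma^2)\le\tau$. By (3) and (9),

$$\psi(x+h)\le\varepsilon-\Delta+\tfrac M2\|h\|^2\le3\tau\|v\|\le3\varepsilon .$$

Applying (7) at $x+h$ gives $3\tau\|v\|\ge c(\tau/2)^q\ge c\,2^{-q}\varepsilon/K$. Together with $\tau\le C\varepsilon^{1/q}$, this proves (13).

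Substituting (12) and (13) into (8), we find

$$\eta=C_1t\|v\|^2\Big(\frac1{\|v\|}+\frac{\varepsilon^b}{\|v\|^2}\Big)\le2C_0C_1\gamma\,\delta\,(c_K^{-1}+c_K^{-2}).$$

Choose $\gamma$ so small that the right side is at most $\delta/(2q)$. Then choose $\varepsilon_0$ to meet the requirements above.

*Invariance.* In all cases $\eta\le1/(2q)$. Hence $\tau(x^+)^q\ge(1-q\eta)\tau^q\ge\tau^q/2$, and $\psi(x^+)>0$ by (7). If $\varepsilon<K\tau^q/2$, it follows that $x^+\in\Omega$. Otherwise $\eta\le\delta/(2q)$ for both kinds of step, so that

$$K\tau(x^+)^q\ge(1-\delta)K\tau^q\ge(1-\delta)\varepsilon=\psi(x^+).$$

Thus $\Omega$ is invariant.

*The rate.* Let $Z=\tau^{2q}/\varepsilon$. On $\Omega$ we have $K^{-2}\varepsilon\le Z\le C\varepsilon$, and (8) gives

$$Z(x^+)/Z(x)\ge(1-2q\eta)/(1-\delta).$$

For $\lambda>1$, the right side is at least one. For $\lambda\le1$, put $w=2qC_1\varepsilon^b/\gamma$, which we may assume is at most $1/2$. By (11),

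$$1-2q\eta\ge1-\delta/2-w\ge(1-\delta/2)(1-2w),$$

so the right side is at least $1-2w$.

Hence the values $Z_i=Z(x_i)$ satisfy $Z_{i+1}\ge Z_i(1-C'Z_i^b)$, with $C'$ independent of $\varepsilon_0$. Reducing $\varepsilon_0$ so that $C'Z^b\le1/2$ on $\Omega$, we obtain $Z_{i+1}^{-b}\le Z_i^{-b}+2C'$. Therefore

$$\psi(x_i)\ge c\,(Z_0^{-b}+2C'i)^{-1/b}.$$

*The discarded indices.* Start at $x_0+y$, where $x_0\in\Omega$ and $y\in V_d^\perp$ is small. The retained functions do not depend on $y$. By (7), their level set $\{\max_{j\in I}f^j\le\varepsilon_0\}$ in $y+V_d$ lies in a small neighborhood of the origin. Their search direction is also small there, since $h(\cdot)$ is continuous and $h(0)=0$.

On this level set, the discarded functions and their linearizations at $h$ are close to $-1$. They affect neither (2) nor the step selected by either rule. The lower bound therefore holds for (6) from an open subset of $\mathbb R^n$. ∎

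It remains to show that Theorems 3.1 and 4.1 together cover every family.

**Lemma 4.3.** If $\mathcal A$ is not split, then $d(\mathcal A)\ge2$.

*Proof.* There is a relation $\sum_{j\in T}b_j=0$ with $0\ne b_j\in R_j$, in which the spaces $R_j$, $j\in T$, are distinct and at least one has dimension two or more. Choose such a relation with $|T|$ least. Some minimal linearly dependent subset of the $b_j$ contains a vector from a space of dimension two or more, and by the choice of $T$ it is the whole set. Thus any $|T|-1$ of the $b_j$ are linearly independent.

Let $E$ be the span of the $b_j$. We claim that there are $r,k\in T$ such that

$$R_r\not\subset R_k+E. \tag{14}$$

If $|T|=2$, then $E$ lies in both spaces, and (14) holds because they are distinct.

If $|T|\ge3$, take distinct $r,k,o\in T$ with $\dim R_r\ge2$, and take $u\in R_r$ which is not a multiple of $b_r$. Suppose that $u\in R_k+E$. Using the relation to eliminate $b_o$, we can write

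$$u=u_k+\sum_{j\in T\setminus\{k,o\}}c_jb_j,\qquad u_k\in R_k .$$

This is a relation supported in $T\setminus\{o\}$, and its term $u-c_rb_r$ in $R_r$ is nonzero. This contradicts the choice of $T$, and proves (14).

Now let $J_1=\{k\}$ with $a_k=0$, and $J_2=T\setminus\{k\}$ with $a_j=b_j$. Condition (i) follows from the relation, (ii) from linear independence, and (iii) from (14). ∎

**Theorem 4.2.** Fix $\gamma>0$ and either step size rule. For a family $\mathcal A$ of nonzero matrices, the following are equivalent.

(a) For all $g^j$ satisfying Hypothesis 2.1 and all $x_0$, the values $\psi(x_i)$ converge at least linearly to $\hat\psi$.

(b) The family $\mathcal A$ is split.

(c) $d(\mathcal A)=1$.

*Proof.* Theorem 3.1 shows that (b) implies (a), Theorem 4.1(b) that (a) implies (c), and Lemma 4.3 that (c) implies (b). ∎

## 5. Convergence on Generic and on Sparse Families

Let $r_j=\operatorname{rank}A_j$. We say that $\mathcal A$ is in *general position* if $\dim V(J)=\min\{n,\sum_{j\in J}r_j\}$ for every $J$. Almost every family of matrices of given sizes has this property.

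**Theorem 5.1.** Let $\mathcal A$ be in general position. If $\sum_jr_j\le n$, or all $r_j=1$, or all $r_j=n$, then $d(\mathcal A)=1$. In every other case $d(\mathcal A)=2$, so that the worst-case error has exact order $i^{-2}$.

*Proof.* In a chain of length at least two, the vectors $a_j$, $j\in J_2$, are nonzero by (ii), and their sum lies in $V_1$. Thus $J_1\cup J_2$ is not independent, and general position gives $V_2=\mathbb R^n$. Condition (iii) then excludes chains of length three or more.

The three listed kinds of family are split. Conversely, suppose that $\mathcal A$ is split, that some $r_j\ge2$, and that some $r_k<n$. No row space can equal $\mathbb R^n$, since it would contain $R_k$. General position then makes the row spaces distinct. Also $W_0\ne\mathbb R^n$, so the one-dimensional row spaces are independent. The direct sum condition now gives $\sum_jr_j\le n$. Lemma 4.3 completes the proof. ∎

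Sparse matrices can be much worse. Suppose that $A_jx$ consists of the coordinates of $x$ in a nonempty set $S_j\subset\{1,\dots,n\}$. A *cascade of length $k$* is a sequence of indices $j_1,\dots,j_k$ and variables $u_1,\dots,u_k$ such that

$$u_s\in S_{j_s}\setminus(S_{j_1}\cup\dots\cup S_{j_{s-1}})\quad(s\le k),\qquad u_s\in S_{j_{s+1}}\quad(s<k).$$

In words, each function introduces a new variable and shares it with the next function.

**Theorem 5.2.** For such a family, $d(\mathcal A)$ is the greatest length of a cascade. In particular, if the $S_j$ are the edges of a simple graph, then $d(\mathcal A)$ is the number of edges in a longest simple path.

*Proof.* Let $\mathbf e_u$ denote the coordinate vectors. A cascade gives a chain of the same length, with

$$J_s=\{j_s\},\qquad a_{j_1}=0,\qquad a_{j_s}=-\mathbf e_{u_{s-1}}\ \ (s\ge2),\qquad z_s=\sum_{t\ge s}\mathbf e_{u_t}.$$

Conversely, take a chain, and let $U_s$ be the union of the $S_j$ over $J_1\cup\dots\cup J_s$. We prove the following statement by induction on $s$.

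*If $u\in U_s$ and $(z_s)_u\ne0$, then some cascade of length at least $s$, with indices in $J_1\cup\dots\cup J_s$, has last variable $u$.*

By (iii), such a variable exists at the last level of the chain, so the statement gives the required inequality.

For $s=1$, take any $j\in J_1$ with $u\in S_j$. Let $s\ge2$. Since $z_s\perp V_{s-1}$, we have $u\notin U_{s-1}$. Call two indices of $J_s$ adjacent if their sets share a variable outside $U_{s-1}$. Let $J$ be the connected component containing the indices $j\in J_s$ with $u\in S_j$, and put $a=\sum_{j\in J}a_j$.

For a variable outside $U_{s-1}$, the indices of $J_s$ whose sets contain it lie either all in $J$ or all outside $J$. By (i), the vector $a$ is therefore supported in $U_{s-1}$. By (ii), $\langle a,z_{s-1}\rangle<0$. Hence there are $k_1\in J$ and $u'\in S_{k_1}\cap U_{s-1}$ with $(z_{s-1})_{u'}\ne0$. The induction hypothesis supplies a cascade of length at least $s-1$ ending in $u'$.

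Take a shortest sequence $k_1,\dots,k_r$ of successively adjacent indices of $J$ with $u\in S_{k_r}$. For $t<r$, choose $w_t\in(S_{k_t}\cap S_{k_{t+1}})\setminus U_{s-1}$, and put $w_r=u$. Since the sequence is shortest, $w_t$ belongs to none of $S_{k_1},\dots,S_{k_{t-1}}$. Appending these indices and variables to the cascade completes the induction.

When the $S_j$ are edges, the cascades are exactly the simple paths. ∎

Thus a matching gives linear convergence. A triangle, or a star with at least two edges, gives worst-case order $i^{-2}$, and a path with three edges gives $i^{-4/3}$.

**Corollary 5.1.** It is NP-hard to compute the worst-case rate exponent from $\mathcal A$, even when every $A_j$ consists of two rows of the identity matrix.

*Proof.* Consider a graph with $n\ge3$ vertices and at least one edge. By Theorems 4.1, 4.2 and 5.2, the worst-case order is $i^{-2^{n-1}/(2^{n-1}-2)}$ if and only if the graph has a Hamiltonian path. Deciding whether it has one is NP-complete (Ref. 13). ∎

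## 6. Conclusion

For strongly convex $g^j$ with bounded Hessians, strict complementary slackness can be removed from the linear convergence theorem of Wiest and Polak exactly when the matrices form a split family. For any other family, the worst-case rate is sublinear and is determined by the depth, and the exact line search has the same worst-case exponent as the Armijo rule. Whether linear convergence is guaranteed can be decided in polynomial time, while the exponent which replaces it is NP-hard to compute.

These statements concern the worst case over the functions $g^j$, for Algorithm 2.1. They do not assert that typical data are slow, or that other algorithms must be.

## 7. Appendix

**Proof of Lemma 4.1.** Put $u=x-\hat x$. For $j\in J_s$, strong convexity gives

$$\langle a_j,u\rangle+\tfrac l2\nu_j\|A_ju\|^2\le\nu_j\varepsilon .$$

By (i), $\sum_{j\in J_s}\langle a_j,u\rangle\ge-C\|P_{V_{s-1}}u\|$. Summing the inequalities bounds the quadratic terms. Each linear term is bounded above by $\nu_j\varepsilon$, and hence also below by means of the sum. Thus

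$$\|A_ju\|^2+|\langle a_j,u\rangle|\le C(\varepsilon+\|P_{V_{s-1}}u\|),\qquad j\in J_s .$$

By equivalence of norms,

$$\|P_{V_s}u\|\le C\Big(\|P_{V_{s-1}}u\|+\sum_{j\in J_s}\|A_ju\|\Big),\qquad\|P_{F_s}u\|\le C\Big(\|P_{V_{s-1}}u\|+\sum_{j\in J_s}|\langle a_j,u\rangle|\Big).$$

Since $P_{V_0}=0$ and $\varepsilon\le\bar\varepsilon$, (5) follows by induction. ∎

**Proof of Lemma 4.2.** We use Tucker's theorem of the alternative (Ref. 14) in the following form. For finitely many vectors $b_j$ in a Euclidean space, there are numbers $\nu_j\ge0$ and a vector $z$ such that $\sum_j\nu_jb_j=0$, with $\langle b_j,z\rangle=0$ when $\nu_j>0$ and $\langle b_j,z\rangle<0$ when $\nu_j=0$.

Let $I$ be the set of $j$ for which $f^j=\hat\psi$ throughout $\hat G$. By averaging finitely many minimizers, we find $\hat x\in\hat G$ with $f^j(\hat x)<\hat\psi$ for all $j\notin I$. In particular, $I$ is nonempty.

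Suppose that $J_1,\dots,J_{s-1}$ have been constructed and do not exhaust $I$. Apply Tucker's theorem in $V_{s-1}^\perp$ to the projections of $\nabla f^j(\hat x)$, for the remaining $j\in I$. Call the resulting vector $z_s$, let $J_s$ be the support of $\nu$, and put $a_j=\nu_j\nabla f^j(\hat x)$ for $j\in J_s$.

If $J_s$ were empty, then for small $t>0$ the point $\hat x+tz_s$ would be a minimizer at which the remaining functions lie below $\hat\psi$. This contradicts the definition of $I$. The process therefore ends with a partition $J_1,\dots,J_k$ of $I$ satisfying (i) and (ii).

Let $x$ range over a bounded set, and write $\varepsilon=\varepsilon(x)$. We claim that

$$\|P_{V_k}(x-\hat x)\|\le C\varepsilon^{1/q}. \tag{15}$$

If $F_k\ne V_k$, then (iii) holds, so $k\le d(\mathcal A)$, and the first estimate in (5) gives (15). If $F_k=V_k$, the second estimate gives (15) provided that $k-1\le d(\mathcal A)$. This is clear for $k=1$. For $k\ge2$, the vector $z_{k-1}$ has negative inner product with $\sum_{j\in J_k}a_j\in V_{k-1}$, so the first $k-1$ sets form a chain.

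Finally, let $x'=x-P_{V_k}(x-\hat x)$. For $j\in I$, the function $f^j$ equals $\hat\psi$ on the segment from $x'$ to $\hat x$. For $j\notin I$, (15) and local Lipschitz continuity give $f^j(x')\le\hat\psi+C\varepsilon^{1/q}$, while $f^j(\hat x)\le\hat\psi-\rho$ for a fixed $\rho>0$. With $s=\min\{1,C\varepsilon^{1/q}/\rho\}$, convexity shows that $(1-s)x'+s\hat x\in\hat G$. This point is within $O(\varepsilon^{1/q})$ of $x$. ∎
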